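# Computational Limits of Extensive-Rank Matrix Denoising: Black-Box Boosting to a Fixed Point of State Evolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We ask whether an efficient estimator can improve on orthogonal approximate message passing (OAMP) in recovering a bi-rotationally invariant $m\times n$ matrix, with $m/n\to\beta$, from additive i.i.d. noise. For finite-variance noise with a Gaussian convolution factor, however small, we prove a black-box boosting theorem. Any estimator with mean-square error $e$ can be converted, by a bounded number of calls and polynomial work, into one that comes within any $\varepsilon$ of the first stable fixed point of state evolution at or below $e$. The conversion succeeds with probability at least $\exp(-\varepsilon mn)$, or in mean square given $\varepsilon mn$ nats of side information. For Lipschitz estimators, an arbitrarily weak Gaussian observation of the latent variables suffices. Hence OAMP has the least error among all polynomial-time estimators, provided that the lower stable fixed points are exponentially hard to reach. No hardness assumption is needed when the fixed point is unique. For integer-valued noise, in contrast, lattice reduction recovers well-conditioned signals of rank fraction below $1/(1+\beta)$ at every power ratio, including where OAMP fails.

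## I. Introduction

Matrix denoising asks for an estimate of a structured matrix from a noisy copy. For signals of bounded rank, approximate message passing is widely conjectured to have the least error among polynomial-time estimators. The main evidence consists of lower bounds for restricted classes, such as first-order methods [2] and low-degree polynomials [3], [4].

When the rank is proportional to the dimension, the rotationally invariant estimator (RIE) is optimal under Gaussian noise [5], [6]. For i.i.d. non-Gaussian noise, He, Chen, Ma, Zhang and Yuan [1] alternate the RIE with an entrywise denoiser in the OAMP framework [7]. They conjecture a state evolution (SE) for this iteration and show that it can stall at a positive error even when zero error is locally stable. They leave open when the iteration is optimal. Yun and Dudeja [8], building on [9], have confirmed the predictions for three denoising steps in a symmetric model.

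These results concern particular algorithms. They do not exclude an unrelated algorithm that does slightly better, and unconditional lower bounds for polynomial time are out of reach. Cryptography meets this difficulty by showing that a slight advantage can be amplified to a complete break [10], [11]. We prove a statement of this kind for extensive-rank denoising. The obstacle is that the model has no independent design matrix on which a cavity argument could condition. The signal itself supplies the disorder.

*Contributions.* For noise with a Gaussian factor, we show that an arbitrary estimator can be boosted to a stable SE fixed point, using side information of arbitrarily small rate or accepting a success probability $\exp(-\varepsilon mn)$ (Theorem 1). For other noise laws, the same holds for estimators that tolerate a small added Gaussian noise. A qualitative one-wayness hypothesis therefore implies that the OAMP error is exactly the polynomial-time optimum among these estimators (Corollary 1). We also show that OAMP can be beaten in polynomial time when the noise is integer-valued (Theorem 2).

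The proof uses diagram expansions [12], [13], the Fock space of free probability [14], and an integration by parts modeled on Voiculescu's liberation derivation [15]. Its main step is a structure theorem for the algebra of matrices that can be computed from a given estimator. All proofs are in the appendices.

## II. Model and Assumptions

We observe
$$Y=L+S\in\mathbb R^{m\times n},\qquad m\le n,\quad m/n\to\beta\in(0,1],\quad N:=mn.$$
The law of $L$ is invariant under left and right multiplication by orthogonal matrices. The empirical singular-value law of $L/\sqrt n$ converges in probability to a compactly supported law with second moment $p_L>0$. Every moment of $\|L\|_{\rm op}/\sqrt n$ is bounded in $n$. The Gaussian-product signals of [1] satisfy these conditions.

The entries of $S$ are i.i.d. and independent of $L$. Their law $P_S$ has mean zero and finite positive variance. We say that $P_S$ has a *Gaussian factor* if $P_S=P_0*\mathcal N(0,\sigma^2)$ for some $\sigma>0$.

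We represent the model by independent standard Gaussian $m\times n$ matrices $X=(Z,U,G)$. The matrix $L$ has the ordered singular vectors of $Z$ and independent singular values $\Lambda$. The noise is $S=\psi(U)+\sigma G$ for a scalar function $\psi$. The last term is omitted when there is no Gaussian factor.

If $P_S$ has a Gaussian factor, every measurable, possibly randomized, estimator $\mathcal A(Y)$ is called *admissible*. Otherwise, an admissible estimator is one of the form $\mathcal A(Y+\sigma G)$ for some fixed $\sigma>0$. Its mean-square error (MSE) is $N^{-1}\mathbb E\|\mathcal A-L\|_F^2$.

## III. State Evolution and Black-Box Boosting

### A. Stable Fixed Points

Let $F_v$ and $\mathsf m_S(v)$ be the posterior mean and the minimum MSE for estimating a sample of $P_S$ in $\mathcal N(0,v)$ noise. The function $\mathsf m_S$ is continuous and strictly increasing, with $\mathsf m_S(0)=0$.

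Let $H_\tau(s)={\rm p.v.}\int(s-x)^{-1}\widehat\mu_\tau(dx)$, where $\widehat\mu_\tau$ is the symmetrized limiting singular-value law of $(L+\sqrt\tau G)/\sqrt n$. The estimator ${\rm RIE}_\tau$ replaces each normalized singular value $s$ by
$$s-\tau\left[\frac{1-\beta}{s}+2\beta H_\tau(s)\right].\tag{1}$$
Denote its limiting MSE by $\mathsf m_L(\tau)$. The SE map is
$$\Phi:=\Phi_L\circ\Phi_S,\qquad \frac1{\Phi_\bullet(v)}:=\frac1{\mathsf m_\bullet(v)}-\frac1v .$$

We use the following facts from [1, Lemmas 2–3 and Appendices A, B, D].

- The maps $\Phi_S$ and $\Phi_L$ are positive, continuous and nondecreasing.
- The iterates of $\Phi$ from $p_L$ converge to its largest fixed point $v_{\rm alg}\ge0$.
- The law $\widehat\mu_\tau$ has a bounded density and compact support, which avoids zero if $\beta<1$. The function (1) is bounded and continuous on this support.

A fixed point $v>0$ is *stable* if $\Phi(x)>x$ at points $x<v$ arbitrarily close to $v$. We call $0$ stable if $\Phi(x)\le x$ for all small $x$. With a Gaussian factor, $\Phi_S\ge\sigma^2$, so $0$ is not stable. Define
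$$e_{\rm alg}:=\mathsf m_S(v_{\rm alg}),\qquad e^-:=\sup\{\mathsf m_S(v):v\text{ stable},\ \mathsf m_S(v)\le e\}.$$

### B. Reductions and Side Information

Algorithms use real arithmetic, singular value decompositions, finitely many real constants, and standard Gaussian coins. A *reduction* is a polynomial-time algorithm that calls $\mathcal A$ a number of times independent of $n$.

We use two kinds of side information.

- A *tilt of rate $\delta$* draws the coins from a law that depends on $(X,\Lambda)$ and has expected relative entropy at most $\delta N$ with respect to the standard Gaussian law.
- A *look of strength $\delta$* is the observation $\sqrt\delta\,(L,Z,U,G)$ plus independent standard Gaussian noise. It is a particular tilt, of rate $O(\delta)$.

### C. The Boosting Theorem

**Theorem 1 (Boosting).** *Let $\mathcal A$ be admissible with $\limsup{\rm MSE}\le e<\infty$. Then some stable fixed point $v$ satisfies $\mathsf m_S(v)\le e$. Moreover, for all $\varepsilon,\delta>0$:*

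1. *Some reduction, under a tilt of rate $\delta$, has MSE at most $e^-+\varepsilon$ for all large $n$.*
2. *Some reduction $\mathcal B$, with fair coins and no side information, satisfies*
$$\mathbb P\big(N^{-1}\|\mathcal B(Y)-L\|_F^2\le e^-+\varepsilon\big)\ge \exp(-\varepsilon N)\quad\text{for all large }n.$$
3. *If $\mathcal A$ is Lipschitz in Frobenius norm, uniformly in $n$, then some reduction with fair coins and a look of strength $\delta$ has MSE at most $e^-+\varepsilon$ for all large $n$.*

*The same statements hold along any subsequence of dimensions.*

The proof occupies Appendices A–C.

**Remark 1.** Parts 1 and 2 assume no continuity, symmetry or efficiency of $\mathcal A$. The number of calls and the exponent of the running time may depend on $\mathcal A$, $\varepsilon$ and $\delta$. The proof does not bound them.

## IV. Optimality and Recovery Conditions

**Corollary 1 (Optimality of OAMP).** *OAMP, run for sufficiently many steps with Lipschitz approximations of its denoisers, has limiting MSE arbitrarily close to $e_{\rm alg}$. Furthermore:*

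1. *If no stable fixed point lies below $v_{\rm alg}$, every admissible estimator has $\liminf{\rm MSE}\ge e_{\rm alg}$.*
2. *Otherwise, let $e_0$ be the supremum of $\mathsf m_S(v)$ over stable $v<v_{\rm alg}$. Assume that for some $c>0$, every polynomial-time algorithm attains squared error per entry at most $e_0+c$ with probability less than $\exp(-cN)$, for all large $n$. Then every admissible polynomial-time estimator has $\liminf{\rm MSE}\ge e_{\rm alg}$.*

With a Gaussian factor, part 1 shows that OAMP is Bayes-optimal whenever the fixed point is unique. The assumption in part 2 is a hardness hypothesis, and we do not prove it.

**Remark 2.** Consider the power-dependent regime of [1, Thm. 1] below the critical power ratio $\zeta_c$, and suppose that $\Phi$ has exactly two positive fixed points. Then $e_0=0$. An admissible estimator that beats OAMP by any constant can thus be boosted, in the sense of Theorem 1, to arbitrarily small error. In this case the hypothesis of Corollary 1 says only that $(L,S)\mapsto Y$ is exponentially hard to invert approximately.

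Without a Gaussian factor, this hypothesis can fail.

**Theorem 2 (Integer noise).** *Let $P_S$ be supported on the integers. Suppose that $L$ has rank $r$ with $r/m\to\gamma\in(0,1/(1+\beta))$, and that its nonzero singular values exceed $n^{-C}$ with probability tending to one, for some constant $C$. Then a polynomial-time algorithm recovers $(L,S)$ exactly with probability tending to one.*

The proof, in Appendix D, uses lattice reduction [16] in the spirit of its use in noiseless regression [17].

**Remark 3.** Let $P_S$ be uniform on $\{-q,\dots,q\}$. The continuous uniform law has MMSE dimension one [18], so $\sup_v\mathsf m_S(v)/v\to1$ as $q\to\infty$. For large $q$, a Gaussian-product signal therefore lies in the power-dependent regime of [1, Thm. 1]. OAMP then fails for $\zeta\le\zeta_c$, while Theorem 2 applies at every $\zeta$ if $\gamma<1/(1+\beta)$.

## V. Conclusion

Up to side information of arbitrarily small rate, every admissible estimator can be improved to a stable fixed point of state evolution. The exact optimality of OAMP in polynomial time thus follows from a qualitative hardness statement. It remains open whether boosting can succeed with high probability and no side information.

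## Appendix A: A Calculus of Diagrams

### A. The Limit Space

In Appendices A–C, limits in $n$ are taken along a fixed free ultrafilter. We use random square matrices indexed by the disjoint union of the $m$ rows and $n$ columns, with block projections $p_r$ and $p_c$. An $m\times n$ matrix is divided by $\sqrt n$ and placed in the upper right block. Set
$$\overline{\rm tr}\,x:=\lim n^{-1}\mathbb E\,{\rm tr}\,x,\qquad\langle x,y\rangle:=\overline{\rm tr}(x^\top y),$$
and identify sequences at distance zero. The sequences of bounded operator norm form a finite von Neumann algebra. Its $L^2$ space contains every $x$ with $\overline{\rm tr}[(x^\top x)^2]<\infty$.

A *diagram* $w$ is a bipartite multigraph with row and column vertices, two distinct ordered terminals, and no other isolated vertices. Each edge is colored $Z$, $U$ or $G$. Further independent Gaussian colors are allowed when needed. The diagram defines the matrix
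$$w(i,j):=n^{-(|V(w)|-1)/2}\sum_\phi\ :\!\prod_{f\in E(w)}X^{{\rm color}(f)}_{\phi(f)}\!:$$
where $\phi$ runs over injective type-preserving labelings that send the terminals to $i$ and $j$, and the colons denote the Wick product. Non-isomorphic diagrams are orthogonal. The squared norm of $w$ is its number of automorphisms, counting permutations of parallel edges, times $\beta^{\#\text{row vertices}}$.

A *link* is a nonseparable diagram, that is, a connected one without a cut vertex. A *word* is a chain of links, each glued by its right terminal to the left terminal of the next. We regard $p_r$ and $p_c$ as empty words. A diagram with at least one edge is a word exactly when adding an edge between its terminals makes it nonseparable.

Let $\mathcal H$ be the closed span of the words, and put $\mathcal H_{rc}:=p_r\mathcal Hp_c$. For a word $u$, let $\ell_u$ prepend $u$ to a word, giving zero if the types disagree. Put $a_u:=\ell_u^*$. For distinct links $\alpha$, the operators $\ell_\alpha$ have orthogonal ranges. Also, $a_\alpha\ell_\alpha$ is a constant $\kappa_\alpha>0$ times $p_r$ or $p_c$. We extend $\ell_u$ and $a_u$ linearly and continuously in each link.

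*Counting rule.* A product of diagrams is expanded by choosing which labels coincide and which edges of different factors are contracted in Wick's formula. Suppose that $q$ identifications are made and that a set $I$ of summed vertices loses all its edges. The resulting term has norm
$$O\big(n^{(|I|-q)/2}\big).\tag{2}$$
Indeed, a summed vertex contributes $\sqrt n$ if it carries an edge, by orthogonality, and $n$ otherwise.

### B. Matrix and Entrywise Products

**Lemma 1.** *Each link $\alpha$ is a bounded operator, and left multiplication by $\alpha$ acts on $\mathcal H$ as $\ell_\alpha+a_{\alpha^\top}$. Thus $\mathcal H$ is the $L^2$ space of the algebra generated by the links.*

*Proof.* In a product of two words, let $\Sigma$ be the set of shared vertices, including the middle one. Then $I\subset\Sigma$ and $q=|\Sigma|-1$. Every neighbor of a vertex of $I$ is shared, so a path from the middle vertex to the left terminal meets $\Sigma\setminus I$. By (2), the product has bounded norm, and the surviving terms have $\Sigma\setminus I=\{k\}$ for a single vertex $k$.

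If $I$ is empty, the term is the concatenation. Otherwise $k$ separates $I$ from the rest of each factor. When the first factor is a link $\alpha$, this forces all of $\alpha$ to cancel against the first link of the second factor. Adjointness identifies this term with $a_{\alpha^\top}$. Iterating the formula gives $\overline{\rm tr}[(\alpha^\top\alpha)^j]\le C^j$, so $\alpha$ is bounded. ∎

A word in $\mathcal H_{rc}$ is *primitive* if it is a single edge, or if it has no edge between its terminals and stays connected when they are deleted. Every word in $\mathcal H_{rc}$ is uniquely a parallel composition of primitive words. A composition of two or more is a link.

**Lemma 2.** *The entries $\sqrt n\,w(1,1)$ of primitive words converge jointly to independent centered Gaussians, and parallel compositions converge to Wick products. This identifies $\mathbb R\oplus\mathcal H_{rc}$ with the $L^2$ space of these Gaussians, compatibly with entrywise Lipschitz functions.*

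*Proof.* Multiply the entry of a primitive word by that of any word. By (2), a term survives only if every shared nonterminal vertex becomes isolated. By connectivity, either no such vertex is shared, or the primitive word cancels an isomorphic component of the other factor. Edges between the terminals obey the Hermite recursion. Together these rules give the recursion for Wick products of independent Gaussians.

By hypercontractivity, the errors vanish in every $L^p$, so all joint moments converge. The last assertion follows because polynomials are dense in Gaussian $L^2$. ∎

We write $\mathbb E[xy]=\beta^{-1}\langle x,y\rangle$ for these entry variables, and call $\mathbb E(x-L)^2$ the *error* of $x$.

A *$Z$-word* is a word whose links are all single $Z$-edges. We have $L=\varphi(Z)$ in the limit, where $\varphi$ is the bounded monotone map between the two limiting singular-value laws. Approximating $\varphi$ by odd polynomials shows that $L$ is a limit of combinations of $Z$-words. The convergence also holds in the normalized Schatten 4-norm. Indeed, a $Z$-word is a partial sum of a product of copies of $Z$ and $Z^\top$, and Gaussian moments are nonnegative, so all its normalized Schatten norms are bounded.

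Write $\mathcal H_{rc}=\mathcal C\oplus\mathcal W$. Here $\mathcal C$ is spanned by $Z$ and the words with at least two links, and $\mathcal W$ by the remaining links. The words spanning $\mathcal C$ are primitive. Moreover, $L\in\mathcal C$ and $S\in\mathcal W$.

**Lemma 3.** *Let $f(X)\in\mathbb R^{m\times n}$ be equivariant under row and column permutations and $K$-Lipschitz in Frobenius norm, with $K$ fixed and $\mathbb E\|f\|_F^2=O(N)$. Then $f\in\mathbb R\oplus\mathcal H_{rc}$.*

*Proof.* Since $\mathbb E\|\nabla f\|_F^2\le K^2N$, the Hermite components of degree above $d$ have total squared norm at most $K^2N/d$. By equivariance, the remaining components are combinations of finitely many diagrams. It suffices to show that $\langle f,w\rangle=0$ when $w$ has an edge but is not a word.

Such a $w$ splits into two parts sharing at most one vertex. One part contains both terminals and the other contains an edge. Gaussian integration by parts in that edge gives
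$$\sum_{i,j}\mathbb E\big[f_{ij}\sqrt n\,w(i,j)\big]=\mathbb E\,{\rm tr}(\nabla f\,V^\top),$$
where the rows of $V$ are indexed by $(i,j)$ and its columns by the label of the removed edge.

Assign to each index an independent uniform class in $V(w)$. Then $V$ is a constant multiple of the average of the sums in which every vertex must be labeled from its own class. Each restricted sum factors through the label of the shared vertex. It therefore has rank at most $m+n$, and its expected squared Frobenius norm is $O(N)$. The trace is thus $O(K\sqrt{nN})=o(N)$. ∎

### C. The Two OAMP Modules

**Lemma 4.** *Let $M\in\mathcal W$ have entry variance $\tau>0$, and put $R=L+M$. Then $(L,M)$ has the same mixed traces as $(L,\sqrt\tau G)$. The matrix ${\rm RIE}_\tau(R)$ is the projection of $L$ on the set of $x\in\mathcal H_{rc}$ for which $Rx^\top$ and $R^\top x$ are symmetric. Its error is $\mathsf m_L(\tau)$.*

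*Proof.* The first assertion follows from Lemma 1. Put $\mathbf R=R+R^\top$ and $\mathbf M=M+M^\top$. The symmetry conditions say that $x+x^\top$ commutes with $\mathbf R$. Let $\Pi$ be the projection on the commutant of $\mathbf R$, and let $b(\mathbf R)$ be the projection of $\mathbf M$ on the functions of $\mathbf R$. The function $b$ is odd. We compute $b$ and show that $\Pi\mathbf M=b(\mathbf R)$.

For $z=s+i\eta$, let $g=(z-\mathbf R)^{-1}$. Put $c_r=\overline{\rm tr}(p_rg)$, $c_c=\overline{\rm tr}(p_cg)$ and $c=c_r+c_c$. Then $c$ is the Cauchy transform of $\mu=(1-\beta)\delta_0+2\beta\widehat\mu_\tau$, and $c_c-c_r=(1-\beta)/z$. Gaussian integration by parts gives
$$t(z):=\overline{\rm tr}(\mathbf Mg)=2\tau c_rc_c=\frac\tau2\Big(c^2-\frac{(1-\beta)^2}{z^2}\Big),$$
$$\overline{\rm tr}(\mathbf Mg\mathbf Mg^*)=2\tau\,{\rm Re}(c_r\bar c_c)-\frac\tau\eta\,{\rm Re}\,c\ {\rm Im}\,t.\tag{3}$$
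In (3) we used that each diagonal block of $g\mathbf Mg^*$ has trace $-{\rm Im}\,t/(2\eta)$. The two traces agree by transposition, because $p_r-p_c$ anticommutes with $\mathbf R$ and $\mathbf M$.

Since $t$ is the Cauchy transform of $b\mu$, Stieltjes inversion gives $b(s)=\tau\,{\rm Re}\,c(s+i0)$ for $\mu$-almost every $s\neq0$. Hence $s-b(s)$ is the shrinker (1).

Multiply (3) by $\eta/\pi$, integrate over $s$, and let $\eta\downarrow0$. The kernel
$$\frac\eta\pi\int\frac{ds}{(z-x)(\bar z-y)}$$
is bounded by one and tends to $\mathbf 1_{x=y}$. The left side therefore tends to $\|\Pi\mathbf M\|^2$. The first term on the right vanishes by Cauchy–Schwarz, because $c_r$ is the transform of a measure without atoms. By the Poisson formula, the second term equals
$$\tau\int{\rm Re}\,c(s+2i\eta)\,b(s)\,\mu(ds).$$
This tends to $\int b^2d\mu$, since the density of $\widehat\mu_\tau$ is bounded and any atom of $\mu$ is separated from its support. Thus $\|\Pi\mathbf M\|=\|b(\mathbf R)\|$. ∎

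Call $\omega\in\mathcal H_{rc}$ a *$v$-message* if $L-\omega$ has entry variance $v>0$ and lies in the closed span of the primitive words other than the edges $U$ and $G$.

**Lemma 5.** *Let $\omega$ be a $v$-message, and put $\tau=\Phi_S(v)$, $\theta=\mathsf m_S(v)/v$ and $\theta'=\mathsf m_L(\tau)/\tau$. Define*
$$R=Y-\frac{F_v(Y-\omega)-\theta(Y-\omega)}{1-\theta},\qquad \omega^+=\frac{{\rm RIE}_\tau(R)-\theta'R}{1-\theta'}.\tag{4}$$
*Then $Y-F_v(Y-\omega)$ has error $\mathsf m_S(v)$. The difference $M=R-L$ lies in $\mathcal W$ and has variance $\tau$. Finally, $\omega^+\in\mathcal C$ is a $\Phi(v)$-message.*

*Proof.* By Lemma 2, $Y-\omega=S+(L-\omega)$ is a scalar Gaussian channel. The orthogonality principle shows that $M$ is centered, has variance $\tau$, and is uncorrelated with $L-\omega$. As a function of $(S,L-\omega)$, it is then orthogonal to every primitive word except $U$ and $G$. Hence $M\in\mathcal W$.

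The element $\omega^+$ lies in the algebra generated by $Z$ and $M$, so its $\mathcal W$-component is a multiple of $M$. Lemma 4 gives $\mathbb E[{\rm RIE}_\tau(R)M]=\mathsf m_L(\tau)$, so that multiple is zero. Expanding the square gives $\mathbb E(L-\omega^+)^2=\Phi_L(\tau)$. ∎

## Appendix B: Properties of the Computable Matrices

Until the end of Lemma 11, assume that $S=\psi(U)+\sigma G$ with $\sigma>0$. Put $J:=G/\sigma$.

### A. The Computable Algebra

A *procedure* is a reduction together with a tilt. Its *cost* is the limiting rate of the tilt. For part 3 of Theorem 1, only looks are allowed. A look can be split into independent weaker looks.

By the chain rule and convexity of relative entropy, costs are subadditive under composition. This remains true when a procedure is run on a derived instance that has the law of the original one.

Let $E^\circ$ be conditional expectation given $(Z,S)$. On each pair of vertices, it maps a nonconstant Wick monomial to a series of nonconstant Wick monomials. It therefore acts on words link by link, and it fixes the edge $Z$. This gives $E^\circ\ell_u=\ell_{E^\circ u}E^\circ$, and hence
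$$a_ux=a_{E^\circ u}x\in E^\circ\mathcal H\qquad\text{for }x\in E^\circ\mathcal H.\tag{5}$$

Let $\mathcal V$ be the set of $x\in E^\circ\mathcal H$ such that, for every $\delta>0$, some procedure of cost at most $\delta$ has output within $\delta$ of $x$. This is a closed subspace containing $Y$, $p_r$ and $p_c$. It is closed under transposition, truncation of singular values, and products of bounded elements. Hence it is the $L^2$ space of a von Neumann subalgebra. The projection $P$ on $\mathcal V$ preserves boundedness and commutes with multiplication by bounded elements of $\mathcal V$.

Put $\mathcal V_{rc}=\mathcal V\cap\mathcal H_{rc}$. The space $\mathbb R\oplus\mathcal V_{rc}$ is closed under entrywise Lipschitz functions. By Lemma 2, it equals $L^2(\mathcal F)$ for some $\sigma$-field $\mathcal F$.

**Lemma 6.** *The space $\mathcal V_{rc}$ contains an element with error at most $e$.*

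*Proof.* Both $\varphi$ and $\psi$ are $L^2$-limits of Lipschitz functions, so $L$ and $S$ are limits of Lipschitz functions of $X$. Since $L$ is orthogonal to the constant matrix, it suffices to find the element in $\mathbb R\oplus\mathcal V_{rc}$.

If $\mathcal A$ is Lipschitz, average it over row and column permutations. This does not increase the error, and a bounded number of random permutations approximates the average. Lemma 3 then proves the claim for part 3.

Now let $\mathcal A$ be arbitrary. In the rest of this proof, $|\cdot|$ denotes the Frobenius norm divided by $\sqrt N$.

*Step (a): near-optimal procedures agree.* Let $e(\delta)$ be the infimum of the error at cost at most $\delta$, and put $e_*=e(0+)\le e$. Run two procedures of cost at most $\delta$ and error at most $e_*+\delta$, with conditionally independent coins. Their average has error at least $e(2\delta)$. By the parallelogram law, their root-mean-square distance is at most
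$$\eta(\delta):=2\sqrt{e_*+\delta-e(2\delta)},$$
which tends to zero with $\delta$.

Choose such a procedure $f_\delta$ for each $\delta$. We may project its output on a fixed ball $|f|\le B$ and conjugate it by random permutations. We may also draw its tilt from a conditionally independent copy of $(X,\Lambda)$ given $(L,S)$. The conditional law of the output is then an equivariant function of $(L,S)$.

The outputs $f_\delta$ converge to some $x$ as $\delta\downarrow0$. Comparing two independent runs shows that $f_\delta$ is close to a function of $(L,S)$. Once we know that $x\in\mathbb R\oplus\mathcal H_{rc}$, averaging over $\Lambda$ gives $E^\circ x=x$, and the lemma follows.

*Step (b): stability under all small couplings.* Let $(X,X')$ be any coupling of standard Gaussians with $|X-X'|\le r$. For sufficiently small $r=r(\delta)$, the matrices $L$, $\psi(U)$ and $G$ move by at most $\delta$ in root mean square.

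Form an instance $Y''$ from $X'$ by replacing $G'$ with $\sqrt{1-\delta}\,G'+\sqrt\delta\,G''$, where $G''$ is fresh, and by drawing fresh singular values. Then
$$\frac{Y''-Y}{\sigma\sqrt\delta}=G''+\Delta,\qquad \lim\mathbb E|\Delta|^2=O(\delta),$$
where $\Delta$ is independent of $G''$. The left side is thus a tilt of cost $O(\delta)$. Running $f_\delta$ on $Y''$ is a procedure of cost $O(\delta)$ and error at most $e_*+O(\delta)$.

Let $F(X')$ be the mean of its output given $X'$. The map $F$ is equivariant and does not depend on the coupling. Step (a) and Jensen's inequality show that both $F(X)$ and $F(X')$ are within $\eta:=\eta(C\delta)$ of $f_\delta$. The coupling was arbitrary for each $n$, so
$$\lim\ \sup_{|X-X'|\le r}\mathbb E|F(X)-F(X')|\le2\eta.\tag{6}$$

*Step (c): Lipschitz approximation.* After an arbitrarily small change in $L^2$, assume that $F$ is continuous. Put $K=2B/r$ and
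$$c(z,z')=\big(|F(z)-F(z')|-K|z-z'|\big)_+.$$
Any coupling can be symmetrized. We can then replace $z'$ by $z$ whenever $|z-z'|>r$. These operations preserve the marginals and the mean of $c$. So (6) bounds the mean of $c$ under every coupling.

Kantorovich duality [19] now gives $u\ge0$ with $c(z,z')\le u(z)+u(z')$ and $\mathbb Eu\le2\eta$. The set $\Omega=\{u\le\sqrt\eta\}$ has probability at least $1-2\sqrt\eta$. On a maximal $\sqrt\eta/K$-separated subset of $\Omega$, the map $F$ is $3K$-Lipschitz.

Extend it from this subset by Kirszbraun's theorem and project on the ball. The extension is within $6\sqrt\eta$ of $F$ on $\Omega$. After averaging over permutations, Lemma 3 shows that $F$ is within $O(\eta^{1/4})$ of $\mathbb R\oplus\mathcal H_{rc}$. Let $\delta\downarrow0$. ∎

### B. Resampling the Noise

A *prefix* is a word $u=h\alpha$, where $h$ is a possibly empty $Z$-word and $\alpha$ is a link other than $Z$ and $Z^\top$. Let $\chi$ denote the family of entry variables of the primitive words other than $U$ and $G$. By the definition of $E^\circ$, each element of $L^2(\mathcal F)$ has the form $g(Y,\chi)$.

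**Lemma 7.** *(i) If the prefix $u$ contains a $G$-edge, then $a_u\mathcal V\subset\mathcal V$.*

*(ii) If $g(Y,\chi)$ is bounded and $\mathcal F$-measurable, then so is $g(Y+s,\chi)$ for every real $s$.*

*Proof.* Normalize a weak look at $X$ to a standard Gaussian $H=(H^Z,H^U,H^G)$. Then $X=\rho H+\sqrt{1-\rho^2}X^\perp$, with $X^\perp$ independent of $H$.

For $k\le K$, replace $H^G$ by a fresh copy, obtaining $H_k$ and $X_k$. The resulting observation
$$Y_k=Y+\sigma\rho(H^G_k-H^G)$$
is available and has the correct law. Looks at $X_k$ are available from looks at $X$. For fixed $K$, we can therefore approximate all the $x(X_k)$, for $x\in\mathcal V$, at arbitrarily small further cost. As $K\to\infty$, averaging over $k$ approximates the operator $E_\rho$ that integrates out $H^G$.

(i) Compute the diagram $u(H_k)$, truncate its singular values, and average $u(H_k)^\top x(X_k)$. Let $d$ be the number of edges of $u=h\alpha$. Lemma 1, applied to the independent colors $(H,X^\perp)$, gives
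$$u(H)^\top x(X)=\rho^{d}(a_ux)(X)+\ell_{\alpha(H)^\top}\big(h(H)^\top x(X)\big).$$
Every diagram in the last term contains an $H^G$-edge, so $E_\rho$ kills that term. Dividing by $\rho^d$, we obtain $E_\rho a_ux$. This tends to $a_ux$ as $\rho\downarrow0$, and (5) completes the proof.

(ii) Let $x=g(Y,\chi)$, and choose a bounded representative. Average the entrywise products of $x(X_k)$ with $\exp(\lambda H_k^G-\lambda^2/2)$, where $\lambda=s/(\sigma\rho)$. At position $(i,j)$, this weight shifts $G_{ij}$ by $s/\sigma$. On each diagram, the resulting operator tends to that shift as $\rho\downarrow0$.

These operators preserve uniform bounds. Their norms from $L^2$ to $L^1$ are at most $\exp(s^2/2\sigma^2)$. The convergence thus extends to bounded $x$, first in $L^1$ and then in $L^2$. The shifted element is still fixed by $E^\circ$. ∎

### C. Rotating the Signal

Let $Q$ be the projection on the span of the words whose first link is $Z$ or $Z^\top$.

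**Lemma 8.** *(i) Let $\alpha\ne Z,Z^\top$ be a link with only $Z$-edges. There is an $\alpha'$ in the closed span of the links containing a $G$-edge such that $a_{h\alpha}=a_{h\alpha'}$ on $\mathcal V$, for every $Z$-word $h$.*

*(ii) For $x\in\mathcal V$,*
$$Qx=\beta^{-1}\big(La_Jx-a_{LJ^\top}x\big)+\big(L^\top a_{J^\top}x-a_{L^\top J}x\big).\tag{7}$$
*Moreover, $P(JL^\top)$ and $P(J^\top L)$ are symmetric.*

*Proof.* We integrate by parts along vector fields that rotate $L$ and keep $Y$ fixed.

*Step (a): the vector fields.* Take a word $w$ and a vertex $k$. Suppose that $k$ is a row vertex. For a column vertex, transpose the construction and replace $\beta$ below by $1$. Add a new row vertex $b$ and a *marked* edge $kb$ that carries no variable, in one of two ways.

- (I) The word is $w=h\alpha w'$, and $k$ is the left terminal of $\alpha$. Move one edge of $\alpha$ from $k$ to $b$.
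- (II) The vertex $k$ is the left terminal of $w$. Place the marked edge in front of $w$, so that $w$ now starts at $b$. Here $w$ may be empty.

In both cases the new graph $w^\sharp$ is nonseparable once its terminals are joined. Let $d$ be its number of vertices.

Define $\Gamma^{ij}_{aa'}$ as $n^{-(d-2)/2}$ times the sum of the Wick monomials over the labelings of $w^\sharp$ with terminals $(i,j)$ and marked edge $(a,a')$. Put $\Xi^{ij}=\Gamma^{ij}-(\Gamma^{ij})^\top$. In unnormalized variables, let $V^{ij}$ be the vector field
$$\dot Z=\Xi^{ij}Z/\sqrt n,\qquad\dot U=0,\qquad \dot G=-\Xi^{ij}L/(\sigma\sqrt n).$$
Then $\dot L=\Xi^{ij}L/\sqrt n$ and $\dot Y=0$. Let $D_{ij}=V^{ij}\cdot X-{\rm div}\,V^{ij}$ be the Gaussian divergence. We regard $D/\sqrt n$ as an element of the limit space, again denoted by $D$.

*Step (b): a Schatten bound.* View $\Gamma$ and $V$ as matrices with rows indexed by $(i,j)$. We claim that
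$$\mathbb E\,{\rm tr}[(\Gamma\Gamma^\top)^2]=O(n^2),\qquad\mathbb E\,{\rm tr}[(VV^\top)^2]=O(n^2).\tag{8}$$
The first expectation is a sum over four labeled copies of $w^\sharp$, with each edge paired to an edge of another copy. Include the marked edge and the edge joining the terminals. In every copy, these two edges are paired to different copies.

By nonseparability, each copy has at least two vertices at which edges with different partner copies meet. The labels of these vertices occur in at least three copies. Every label occurs in at least two. Hence $\sum_{\rm labels}(\text{multiplicity}-2)\ge8/3$. The sum is even, so it is at least $4$, and there are at most $2d-2$ labels.

The normalization is $n^{-2d+4}$, which proves the first bound. The second follows from hypercontractivity and the moment bounds on $\|Z\|_{\rm op}$ and $\|L\|_{\rm op}$.

*Step (c): the divergence.* Since $\Xi$ is antisymmetric, the $Z$-part of $D_{ij}$ is
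$$n^{-1/2}\sum_{a,a',l}\big(Z_{al}\partial_{Z_{a'l}}-Z_{a'l}\partial_{Z_{al}}\big)\Gamma^{ij}_{aa'}.$$
Rotations preserve Wick ordering. Each term therefore moves one $Z$-edge between $b$ and $k$, and it vanishes in the limit unless a nonterminal vertex becomes isolated.

In case (I), the vertex $k$ is a terminal or has at least two unmarked edges, so only $b$ can be isolated. The $Z$-part is then $\beta w$. In case (II), it is $\beta Qw$.

The $G$-part is obtained by substituting $LJ^\top-JL^\top$ for the marked edge, with Wick ordering in $G$. The field has bounded degree in $G$, so its $G$-divergence is bounded in $L^2$ by a constant times its norm. By (8) and Hölder's inequality, the $G$-part depends continuously on $L$ in the Schatten 4-norm. We may thus replace $L$ by a $Z$-word.

The marked edge is now a path consisting of a $G$-edge and a chain of $Z$-edges. The chain is attached to $w^\sharp$ at $b$ or at $k$, and the $G$-edge is never contracted. Each maximal run of contracted chain edges ends, on the side of the $G$-edge, at an identified vertex that is not isolated. Every isolated vertex other than the point of attachment is identified. By (2), only two kinds of terms survive:

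- the term with no identifications;
- terms with a single run, which starts at the point of attachment and isolates all its vertices except the last.

In case (I), such a run starts at $b$ and follows nonterminal vertices of $\alpha$ of degree two. Its effect is to replace a path in $\alpha$ by a path with the same endpoints that contains a $G$-edge. The result is again a link, and neither it nor its coefficient depends on $h$ or $w'$. The continuity above, applied to $w=\alpha$, shows that these combinations of links converge to some $\alpha'$. Hence
$$D=\beta\,\ell_{h(\alpha-\alpha')}w'$$
after rescaling $\alpha'$.

In case (II), the runs are exactly those of the product formula in Lemma 1. Hence
$$D=\beta Qw-\ell_J(L^\top w)+L\,\ell_{J^\top}w.$$

In both cases $D\in\mathcal H$. Once we know that $D\perp\mathcal V$, taking adjoints gives (i) and (7), and the empty words give the symmetry assertion.

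*Step (d): orthogonality.* Let $f(Y,W)$ be a procedure with coins $W$ and cost $\delta$. In the scaling of $D_{ij}$, we may assume that $\|f\|_F\le Bn$.

Put $O=X+\sqrt t\,\xi$, with $\xi$ standard Gaussian. Let $X'$ be a conditionally independent copy of $X$ given $(O,Y,\Lambda)$. Draw $W'$ from the tilt for $(X',\Lambda)$, and put $f'=f(Y,W')$. Since $D\in\mathcal H$, the distance between $D(X)$ and $D(X')$ is some $o_t(1)$, which tends to zero with $t$. Thus
$$\langle f,D\rangle=\langle f',D(X')\rangle=\langle f',D(X)\rangle+B\,o_t(1).$$

The conditional mean of $f'$ given $(X,\Lambda,\xi)$ is a bounded function of $(X+\sqrt t\xi,Y,\Lambda)$. Each $V^{ij}$ is a combination of generators of smooth volume-preserving rotation flows along which $Y$ is constant. Integrating by parts along these flows gives
$$\sum_{i,j}\mathbb E\big[f'_{ij}D_{ij}(X)\big]=t^{-1/2}\,\mathbb E[f'\cdot V\xi].$$

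Split $V$ according to whether its singular values exceed $K$. By (8), the large part contributes $O(Bn^2/K)$ to $\mathbb E[f'\cdot V\xi]$. In the small part, replace $\xi$ by $\bar\xi=\mathbb E[\xi\mid X,\Lambda,W']$. Data processing gives
$$\mathbb E\|\bar\xi\|^2\le2I(\xi;W'\mid X,\Lambda)\le2I(X',\Lambda;W')\le(2\delta+o(1))N.$$
Consequently,
$$|\langle f,D\rangle|\le B\,o_t(1)+CBt^{-1/2}\big(K^{-1}+K\sqrt\delta\big).$$
Let $f$ approximate an element of $\mathcal V$. Send $\delta\downarrow0$, then $K\to\infty$, and then $t\downarrow0$. ∎

**Lemma 9.** *For every prefix $u$, the space $\mathcal V$ is invariant under $a_u$ and under $b_u$, where $b_ux:=(a_ux^\top)^\top$.*

*Proof.* Consider those $M$, in the closed span of the links other than $Z$ and $Z^\top$, for which every $a_{hM}$ preserves $\mathcal V$. They form a closed subspace. Let $E_G$ integrate out $G$. The subspace contains $\ker E_G$ by Lemma 7 and $\ker E^\circ$ by (5). It contains the links with only $Z$-edges by Lemma 8.

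An element orthogonal to both kernels is fixed by $\lim_j(E^\circ E_G)^j$. A function of $(Z,\psi(U)+\sigma G)$ that does not depend on $G$ is a function of $Z$. By the theorem on alternating projections, the limit is therefore conditional expectation given $Z$ on each pair of vertices. Such an element has only $Z$-edges, so the subspace is everything. ∎

## Appendix C: Derivation of the Fixed-Point Equations

### A. The Linear Part of a Computable Matrix

**Lemma 10.** *Let $x\in\mathcal V_{rc}$ have component $x_{\mathcal W}$ in $\mathcal W$. Then $\mathbb E[xJ]\,L+x_{\mathcal W}\in\mathcal V$.*

*Proof.* Let $E_0$ be the projection on the empty words. Sorting words by their first link gives
$$1-E_0=Q+\sum_\alpha\kappa_\alpha^{-1}\ell_\alpha a_\alpha,\tag{9}$$
where $\alpha$ runs over the links other than $Z$ and $Z^\top$.

Consider families $k=(k_0,(k_\alpha))$ in $\mathcal V$ with $\|k_0\|^2+\sum\kappa_\alpha\|k_\alpha\|^2<\infty$. Let $\mathcal K$ be the closed space of those families for which
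$$\Theta(k):=Lk_0+\sum_\alpha\ell_\alpha k_\alpha\in\mathcal V.$$
By (7), (9) and Lemma 9, it contains
$$k^x:=\big(\beta^{-1}a_Jx,\ (\kappa_\alpha^{-1}a_\alpha x)\big).$$

Two kinds of operators preserve $\mathcal K$ when applied to each coordinate. The first is right multiplication by a bounded $y\in\mathcal V$, because Lemma 1 gives
$$\ell_\alpha(k_\alpha y)-(\ell_\alpha k_\alpha)y=(a_{\alpha^\top}k_\alpha)y-a_{\alpha^\top}(k_\alpha y)\in\mathcal V.$$
The second is $b_u$, for a prefix $u$. This operator removes the suffix $u^\top$, whose first link is not a $Z$-edge. It therefore commutes with left multiplication by $L$, and its commutator with $\ell_\alpha$ takes values in the span of the empty words.

Now apply (9) to $z^\top$, for $z\in\mathcal V$, then transpose and apply $P$. The term indexed by $\alpha$ becomes
$$\kappa_\alpha^{-1}\big[(b_\alpha z)\,P\alpha^\top-b_{\alpha^\top}b_\alpha z\big].$$
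By (7), the term coming from $Q$ is a combination of $(b_Jz)\,PL^\top$, $(b_{J^\top}z)\,PL$ and terms $b_uz$. Every partial sum is thus built from operators that preserve $\mathcal K$. The partial sums are contractions and converge strongly to $1-E_0$ on $\mathcal V$. Hence $E_0$ preserves $\mathcal K$.

Finally, $\Theta(E_0k^x)=\mathbb E[xJ]\,L+x_{\mathcal W}$. ∎

### B. The Entrywise and Spectral Equations

**Lemma 11.** *The space $\mathcal V$ contains a $v$-message with $\Phi(v)=v$ and $\mathsf m_S(v)\le e$.*

*Proof.* Let $\omega$ be the projection of $L$ on $\mathcal C\cap\mathcal V$, and put $v=\mathbb E(L-\omega)^2$. If $v=0$, then $L\in\mathcal V$, and (7) gives $L=QL=0$. Hence $v>0$, and $\omega$ is a $v$-message.

For $x\in\mathcal V_{rc}$, Lemma 10 shows that $x-\mathbb E[xJ]L-x_{\mathcal W}$ lies in $\mathcal C\cap\mathcal V$. Pairing it with $L-\omega$ gives
$$\mathbb E[x(L-\omega)]=v\,\mathbb E[xJ]\qquad\text{for all }x\in L^2(\mathcal F).\tag{10}$$

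*Entrywise equation.* Put $\mathcal F_0=\mathcal F\cap\sigma(\chi)$. Let $g(Y,\chi)$ be bounded and $\mathcal F$-measurable, and let $\vartheta$ be continuous with compact support. By Lemma 7,
$$\int\vartheta(y)g(y,\chi)\,dy=\int\vartheta(Y+s)g(Y+s,\chi)\,ds$$
is $\mathcal F_0$-measurable. Since $Y$ has a density given $\chi$, it follows that $\mathcal F=\mathcal F_0\vee\sigma(Y)$.

The variable $\omega$ is $\mathcal F_0$-measurable. Apply (10) to $x=x_0\exp(it(Y-\omega))$, with $x_0$ bounded and $\mathcal F_0$-measurable. Integration by parts in $G$ gives $\mathbb E[xJ]=it\,\mathbb Ex$. The noise $S$ is independent of $\chi$, and its characteristic function does not vanish near zero. After cancelling it, we find that
$$c(t):=\mathbb E\big[\exp(it(L-\omega))\mid\mathcal F_0\big]$$
satisfies $c'(t)=-vt\,c(t)$ near zero.

A Gaussian law is determined by its characteristic function near zero. Hence $L-\omega$ has law $\mathcal N(0,v)$ given $\mathcal F_0$. It follows that
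$$PL=Y-F_v(Y-\omega),$$
with error $\mathsf m_S(v)$. Lemma 6 gives $\mathsf m_S(v)\le e$.

*Spectral equation.* Let $R=L+M\in\mathcal V$ and $\tau=\Phi_S(v)$ be as in Lemma 5. By (4) and (10),
$$PM=R-PL=\frac\tau v(PL-\omega)=\tau\,PJ.$$
Thus $M_0:=M-\tau J\in\mathcal W$ is orthogonal to $\mathcal V$.

Since $L=Y-S$ and $Y\in\mathcal V$, we have $P(LM_0^\top)=-P(SM_0^\top)$. By Lemma 1, $SM_0^\top$ equals $\ell_SM_0^\top$ plus a multiple of $p_r$. By Lemma 9, $\ell_SM_0^\top$ is orthogonal to $\mathcal V$. Hence $P(LM_0^\top)$ is symmetric.

Lemma 8 shows that $P(LJ^\top)$ is symmetric as well. Therefore so is
$$(PL)R^\top=P(LL^\top)+P(LM_0^\top)+\tau P(LJ^\top).$$
The same argument applies to $(PL)^\top R$. Lemma 4 now gives $\mathsf m_S(v)\ge\mathsf m_L(\tau)$. The reverse inequality holds because ${\rm RIE}_\tau(R)\in\mathcal V$. Consequently,
$$\frac1{\Phi(v)}=\frac1{\mathsf m_L(\tau)}-\frac1\tau=\frac1{\mathsf m_S(v)}-\frac1\tau=\frac1v.\qquad∎$$

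### C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If $P_S$ has a Gaussian factor, Lemma 11 provides a computable $v$-message with
$$\Phi(v)\le v,\qquad\mathsf m_S(v)\le e.\tag{11}$$
Otherwise, add $\sigma G$ to $Y$ and apply Lemma 11 to the smoothed model. The quantity $\mathsf m_S(v)$ is also the minimum MSE for the Gaussian summand of its channel, so smoothing can only increase it. Smoothing therefore also increases $\Phi$, and (11) holds for the original model.

Let
$$v^-:=\inf\{x\in(0,v]:\Phi(y)\le y\text{ for all }y\in[x,v]\}.$$
By continuity, $v^-$ is a stable fixed point, and $\mathsf m_S(v^-)\le e$.

Take a look at $L$ of strength $\delta'>0$, and treat its noise as a new color. This noise is a primitive word orthogonal to $\mathcal C$. Combining the look linearly with an $x$-message in $\mathcal C$ thus gives a $(1/x+\delta')^{-1}$-message.

Alternate this operation with Lemma 5, using the same look each time. As long as the variance lies in $[v^-,v]$, each round increases its reciprocal by at least $\delta'$. After finitely many rounds, the entrywise estimate has error at most $e^-+\varepsilon/2$. All denoisers can be replaced by Lipschitz approximations, and the total cost is arbitrarily small.

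For each free ultrafilter, we have obtained a procedure that meets the required bounds on a set of dimensions belonging to that ultrafilter. Finitely many of these sets cover all large $n$, since otherwise their complements would lie in a common free ultrafilter.

For part 1, let the tilt specify which of these procedures to run. This costs $O(1)$ nats. For part 3, generate the looks needed by each procedure from one common look, and project the outputs $f_i$ on a fixed ball. With a further independent look $H$ at $L$ of strength $\delta'$, select the output that minimizes
$$\|f_i\|_F^2-2\,{\rm tr}(f_i^\top H)/\sqrt{\delta'}.$$
This loses $o(1)$ in MSE.

For part 2, apply part 1 with $\varepsilon/2$ in place of $\varepsilon$. By Markov's inequality, the event in part 2 has probability at least $c=\varepsilon/(2e^-+2\varepsilon)$ under the tilt. By data processing, its probability under fair coins is at least $\exp(-(\delta N+\log2)/c)$. Take $\delta<c\varepsilon$.

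Restricting to ultrafilters that contain a given subsequence proves the last assertion. ∎

*Proof of Corollary 1.* The zero matrix is a $p_L$-message, and (4) is the OAMP update. Lemma 5, which holds for every ultrafilter, gives the first assertion.

Suppose that an admissible estimator has MSE at most $e<e_{\rm alg}$ along a subsequence. Theorem 1 gives a stable $v$ with $\mathsf m_S(v)\le e$, and hence $v<v_{\rm alg}$. This proves part 1. In part 2 we have $e^-\le e_0$, so part 2 of Theorem 1 with $\varepsilon=c$ contradicts the hypothesis. ∎

## Appendix D: Proof of Theorem 2

Put $K=2^{n^2}$. Equip the lattice $\mathbb Z^n\times\mathbb Z^m$ with the norm
$$\|(c,z)\|^2:=|c|^2+K^2|Yc-z|^2,$$
where $|\cdot|$ is the Euclidean norm. Rounding $Y$ to $O(n^2)$ bits per entry changes this norm by at most a factor of two. We show that all short vectors lie in the sublattice $\mathcal L_0=\{(c,Sc):c\in\mathbb Z^n\}$.

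Let $V\subset\mathbb R^d$ be a uniformly random subspace of codimension $k$, with $0<k<d$. For $w\neq0$, a volume comparison gives
$$\mathbb P\big({\rm dist}(w,V)\le t\big)\le C_1^d(t/|w|)^k.$$
Summing over dyadic shells gives $\sum_{0<|w|\le B}|w|^{-k}\le C_1^dB^{d-k}$ for integer $w$. By a union bound, with probability at least $1-2^{-d}$,
$$\max\{|w|,\ K\,{\rm dist}(w,V)\}\ge c_1K^{k/d}\quad\text{for all }w\in\mathbb Z^d\setminus\{0\},\tag{12}$$
where $c_1>0$ is an absolute constant.

Apply (12) to $V=\ker L$. Every nonzero vector of $\mathcal L_0$ then has norm at least $n^{-O(1)}K^{r/n}$. The covolume of $\mathcal L_0$ is
$$\det(I+K^2L^\top L)^{1/2}\le n^{O(n)}K^r.$$
By Minkowski's second theorem, $\mathcal L_0$ contains $n$ independent vectors of norm at most $n^{O(n)}K^{r/n}=K^{\beta\gamma+o(1)}$.

Next, apply (12) to the range $V$ of $L$. If $w=z-Sc\ne0$, then $Yc-z=Lc-w$. Hence $|w|\le n^{O(1)}\|(c,z)\|$ and $K\,{\rm dist}(w,V)\le\|(c,z)\|$. Every vector outside $\mathcal L_0$ therefore has norm at least $K^{1-\gamma-o(1)}$.

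The LLL algorithm returns, in polynomial time, a basis whose first $n$ vectors have norm at most $2^{m+n}$ times the $n$th successive minimum [16]. Since $\beta\gamma<1-\gamma$, these vectors $(c_j,z_j)$ lie in $\mathcal L_0$ for large $n$. They are independent, so
$$S=[z_1\cdots z_n]\,[c_1\cdots c_n]^{-1},\qquad L=Y-S.\qquad∎$$

## References

[1] Z. He, Q. Chen, J. Ma, H. Zhang, and X. Yuan, "Extensive-rank matrix denoising under i.i.d. non-Gaussian noise," arXiv:2611.29179, 2026.

[2] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[3] A. Montanari and A. S. Wein, "Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation," arXiv:2212.06996, 2022.

[4] D. Fu, C. Jones, Y. Sohn, and A. S. Wein, "Degree-$o(n)$ optimality of approximate message passing," arXiv:2611.35830, 2026.

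[5] J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters, "Rotational invariant estimator for general noisy matrices," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborová, "Optimal denoising of rotationally invariant rectangular matrices," in *Proc. MSML*, 2022.

[7] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[8] Y. Yun and R. Dudeja, "Denoising rotationally invariant matrices beyond Gaussian noise," arXiv:2612.43216, 2026.

[9] R. Speicher and A. Wendel, "Entrywise application of non-linear functions on orthogonally invariant matrices," arXiv:2412.06943, 2024.

[10] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," in *Proc. STOC*, 1989.

[11] A. Bogdanov and Y. Qiao, "On the security of Goldreich's one-way function," *Comput. Complexity*, vol. 21, 2012.

[12] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

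[13] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv:2404.07881, 2024.

[14] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables*. Amer. Math. Soc., 1992.

[15] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory VI: Liberation and mutual free information," *Adv. Math.*, vol. 146, 1999.

[16] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[17] D. Gamarnik, E. C. Kızıldağ, and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[18] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] C. Villani, *Topics in Optimal Transportation*. Amer. Math. Soc., 2003.
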